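# THE MIXING SET WITH SERIES-PARALLEL FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed integer set

$$\pm s+v_t(x)\ge b_t\ \text{ for } 1\le t\le n;\qquad 0\le x\le c+y,\quad 0\le y\le u,\quad y \text{ integer},$$

where $v_t(x)$ is the value of a flow through the $t$th of $n$ arc-disjoint series-parallel networks. Installed capacities $c_e>0$ and finite bounds $u_e$ are allowed only on arcs that join the two terminals of a network. The mixing set with flows of Conforti, Di Summa and Wolsey is a special case in which no network has more than one arc.

We prove that one explicit family of cycle inequalities gives the convex hull in the original variables, and that separation is polynomial for rational data. The family no longer suffices if any acyclic two-terminal network that is not series-parallel is admitted, or if the restriction on $c$ or on $u$ is dropped.

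**Key words.** mixed integer programming, mixing, fixed-charge flows, series-parallel networks

**AMS subject classifications.** 90C11, 90C35, 90C57

## 1. Introduction.

Our subject is the convex hull of the *mixing set with series-parallel flows* $X^{SP}$:

$$\varepsilon_t s+v_t(x)\ge b_t\quad\text{for }1\le t\le n \tag{1.1}$$

$$(x_e)_{e\in A_t}\text{ is a flow of value }v_t(x)\text{ in }G_t\quad\text{for }1\le t\le n \tag{1.2}$$

$$0\le x_e\le c_e+y_e,\quad 0\le y_e\le u_e\quad\text{for }e\in A \tag{1.3}$$

$$s\in\mathbb R,\quad x\in\mathbb R^A,\quad y\in\mathbb Z^A \tag{1.4}$$

where $\varepsilon_t\in\{1,-1\}$, $b_t\in\mathbb R$, $c_e\in\mathbb R_+$ and $u_e\in\mathbb Z_+\cup\{\infty\}$. The networks $G_t$ have disjoint arc sets $A_t$, whose union is $A$.

A *network* is an acyclic digraph, possibly with parallel arcs, with a unique source $o$ and a unique sink $d$. We also admit the *empty* network, which consists of $o$, $d$ and no arcs. A row (1.1) with an empty network is a bound on $s$. An arc from $o$ to $d$ is called *direct*. A network is *series-parallel* if it is built from single arcs by series and parallel compositions. Except in §3.5, we assume:

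**(A1)** each $G_t$ is series-parallel or empty;

**(A2)** $c_e=0$ and $u_e=\infty$ for every arc $e$ that is not direct.

The set $X^{SP}$ extends the *mixing set with flows* $X^{FM}$:

$$s+x_t\ge b_t,\quad x_t\le y_t\ \text{ for }1\le t\le n;\qquad s\in\mathbb R_+,\ x\in\mathbb R^n_+,\ y\in\mathbb Z^n_+,$$

where $0\le b_1\le\dots\le b_n$. Conforti, Di Summa and Wolsey [5] described $\operatorname{conv}(X^{FM})$ by means of the mixing inequalities of Günlük and Pochet [11]. We show that an explicit description still exists when each arc $x_t\le y_t$ is replaced by a series-parallel network with an integer variable on every arc.

For example, let $c=0$ and $\varepsilon_t=1$ for all $t$. Then $\operatorname{conv}(X^{SP})$ is obtained by adding to (1.1)–(1.3) the inequalities

$$\sum_{j=1}^k\Big(\tau_j(s-b_{t_j})+\sum_{e\in\delta_j}\min\{x_e,\tau_jy_e\}\Big)\ \ge\ \frac12\sum_{j=1}^k\tau_j(1-\tau_j). \tag{1.5}$$

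Here $t_1,\dots,t_k,t_{k+1}=t_1$ is a cyclic sequence of rows, $\tau_j$ is the fractional part of $b_{t_j}-b_{t_{j+1}}$, and $\delta_j$ is a cut of $G_{t_j}$. Each choice of terms in the minima gives one linear inequality.

Two models lead to $X^{SP}$. The first is two period stochastic lot-sizing with a constant batch size. In the model of [5], a stock $s$ is bought at linear cost, and the shortfall in scenario $t$ is met from a single source. In $X^{SP}$ a scenario may have any number of suppliers, each with its own installed capacity and its own 0-1 or integer batch variable. It may also use a series-parallel transport network in which batches are paid for on every arc. A row with $\varepsilon_t=-1$ and $b_t=0$ allows the same options in the first period.

The second is single-commodity network design on a ring with real demands at the ring nodes, where each link is a one-way series-parallel network. Flow conservation expresses the flow on each link as a constant plus or minus one variable $s$. Thus (1.1) holds with equality, and the convex hull is a face of $\operatorname{conv}(X^{SP})$.

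The closest earlier results are the following. Van Vyve [17] described the continuous mixing set of Miller and Wolsey [14] by cycle inequalities. The continuous mixing set with flows, with rows $s+r_t+x_t\ge b_t$, was given a compact extended formulation in [6]. Its description in the original variables, asked for in [5], was found by Conforti, Wolsey and Zambelli [7]. That set is the case of $X^{SP}$ with two parallel arcs per row, where the integer variable of one arc is projected out.

These sets, and the linked mixing sets of Di Summa and Wolsey [8], belong to the class of network dual sets [4]. Zambelli [19] recently gave a polynomial optimization algorithm for that class. Yu and Küçükyavuz [18] treat mixing and continuous mixing sets through discrete convexity. In another direction, a single row of direct arcs with $s=0$ yields, by taking faces and projections, the equal capacity flow sets of Padberg, Van Roy and Wolsey [15] and the arc set of Magnanti, Mirchandani and Vachani [12]. Our theorem mixes arbitrarily many rows of this kind. We know of no earlier description for this, even when all arcs are direct.

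The paper is arranged as follows. Section 2 collects the tools. In §3 we prove the description, deduce the theorem of [5] from it, and show that (A1) and (A2) are needed. Section 4 treats separation and optimization, and §5 lists some open questions.

**Notation.** Let $N:=\{1,\dots,n\}$, $m:=|A|$ and $x(B):=\sum_{e\in B}x_e$. For real $z$ we write $z^+:=\max\{z,0\}$, $z^-:=(-z)^+$, $\{z\}:=z-\lfloor z\rfloor$ and

$$g(z):=\tfrac12\{z\}(1-\{z\}).$$

Congruences $\equiv$ are modulo 1. A *cut* of a network is the set of arcs leaving a node set that contains $o$ but not $d$. The incidence vector of a path $P$ is $\chi^P$. Random points take finitely many values, so their means are convex combinations. All our mixed integer sets have integer constraint matrices, so their convex hulls are polyhedra by Meyer's theorem [13], whose proof allows real right-hand sides.

## 2. Some Preliminary Results.

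We first need two facts about the continuous mixing set, written in a symmetric form. For a finite set $I$ and $a\in\mathbb R^I$, let

$$M:=\{(s,Y,\alpha,\beta)\in\mathbb R\times\mathbb Z^I\times\mathbb R^I_+\times\mathbb R^I_+:\ \alpha_i-\beta_i=s+Y_i-a_i\ \text{ for } i\in I\}.$$

A *cycle* is a sequence of indices $i_1,\dots,i_k,i_{k+1}=i_1$, with $k\ge1$, together with weights $\tau_j\in[0,1]$ such that $\tau_j\equiv a_{i_j}-a_{i_{j+1}}$. Its *cycle inequality* is

$$\sum_{j=1}^k\big(\tau_j\alpha_{i_j}+(1-\tau_j)\beta_{i_j}\big)\ \ge\ \sum_{j=1}^k g(\tau_j). \tag{2.1}$$

The cycles of length one give $\alpha_i\ge0$ and $\beta_i\ge0$. A cycle is *simple* if $a_{i_1},\dots,a_{i_k}$ are pairwise incongruent.

**Observation 1.** *If $a_{i_j}\equiv a_{i_l}$ with $j<l\le k$, then positions $j,\dots,l-1$ form a cycle, and so do the remaining positions. Hence every cycle inequality is a sum of inequalities of simple cycles, of which there are finitely many.*

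**Lemma 2.1.** *For $\tau\in[0,1]$ and $z\in\mathbb R$,*

$$\tau z^++(1-\tau)z^-\ \ge\ g(\tau)+g(z)-g(z+\tau).$$

*Equality holds if $-\tau\le z\le1-\tau$. When $0<\tau<1$, it holds only in that case.*

*Proof.* We have $g(z)=\frac12z(1-z)$ on $[0,1]$ and $g(z)=-\frac12z(1+z)$ on $[-1,0]$. Substitution gives equality on $[-\tau,1-\tau]$. The right-hand side has period 1, so it never exceeds $\tau(1-\tau)$. Outside the interval, the left-hand side is at least $\tau(1-\tau)$, and it is larger if $0<\tau<1$. □

The next proposition is a form of Van Vyve's theorem [17]. We include a proof because our normalization is different and $s$ is free.

**Proposition 2.2.** *The polyhedron $\operatorname{conv}(M)$ is defined by the equations of $M$ and the cycle inequalities.*

*Proof.* For a point of $M$, put $z_i:=\alpha_i-\beta_i$. Then $\alpha_i\ge z_i^+$ and $\beta_i\ge z_i^-$. Along a cycle, $z_{i_j}\equiv s-a_{i_j}$ and $z_{i_j}+\tau_j\equiv s-a_{i_{j+1}}$. Summing Lemma 2.1 along the cycle therefore gives (2.1), as the terms $g(s-a_{i_j})$ cancel.

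For completeness of the description, eliminate $Y$. The set is invariant under integer shifts of $s$, and closed under adding 1 to any $\alpha_i$ or $\beta_i$. So its convex hull is full-dimensional, and each facet $F$ is defined by an inequality $p\alpha+q\beta\ge\gamma$ with $p,q\ge0$. It suffices to find a cycle inequality that is tight on $M\cap F$.

If $p_i=0<q_i$, then $\beta_i=0$ on $M\cap F$, because $\beta_i$ can be reduced to zero by changing only $Y_i$ and $\alpha_i$. The case $q_i=0<p_i$ is symmetric. We may thus assume that $p$ and $q$ have the same nonempty support $J$. For $i\in J$, let $\theta_i:=p_i/(p_i+q_i)$ and

$$\varphi_i(s):=\min_{z\equiv s-a_i}\,(p_iz^++q_iz^-)=\min\big\{p_i\{s-a_i\},\ q_i(1-\{s-a_i\})\big\}.$$

At each point of $M\cap F$, the number $s$ minimizes $\Phi:=\sum_{i\in J}\varphi_i$, and

$$\alpha_i=z_i^+,\qquad\beta_i=z_i^-,\qquad-\theta_i\le z_i\le1-\theta_i\qquad\text{for } i\in J.$$

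For $i\in J$, let $\tau_i$ be the smallest number at least $\theta_i$ such that $a_i-\tau_i\equiv a_j$ for some $j\in J$. Call one such $j$ the successor of $i$. Since $a_i-1\equiv a_i$, we have $\tau_i\le1$.

We claim that $z_i\le1-\tau_i$ on $M\cap F$. Otherwise $\theta_i\le1-z_i<\tau_i$ at some point. By the choice of $\tau_i$, some open interval contains both $a_i-\theta_i$ and $a_i-1+z_i\equiv s$, and contains no number congruent to an $a_j$ with $j\in J$. Every $\varphi_j$ is concave on this interval. As $\Phi$ attains its minimum there, $\Phi$ is constant there. This is impossible, since the slope of $\varphi_i$ drops at $a_i-\theta_i$.

Thus $-\tau_i\le z_i\le1-\tau_i$ on $M\cap F$ for all $i\in J$. The successor map has a cycle, and by Lemma 2.1 its inequality is tight on $M\cap F$. □

Call a random integer a *rounding* of $z$ if it has mean $z$ and takes values in $\{\lfloor z\rfloor,\lceil z\rceil\}$. Its positive part then has mean $z^+$. If $\omega$ is uniform on $[0,1)$, then $\lfloor z+\omega\rfloor-\lfloor z'+\omega\rfloor$ is a rounding of $z-z'$.

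The next lemma says that all the $Y_i$ can be rounded with one threshold. This idea underlies the formulations of [4] and the discrete convexity arguments of [18].

**Lemma 2.3.** *Let $(\bar s,\bar Y,\bar\alpha,\bar\beta)\in\operatorname{conv}(M)$, let $\omega$ be uniform on $[0,1)$, and put $Y_i:=\lceil\bar Y_i-\omega\rceil$. There is a function $S$ of $\omega$, with finitely many values and mean $\bar s$, such that*

$$\mathbb E(S+Y_i-a_i)^+\le\bar\alpha_i,\qquad\mathbb E(S+Y_i-a_i)^-\le\bar\beta_i\qquad\text{for }i\in I.$$

*Proof.* Write the given point as the mean of a random point $(s',Y',\alpha',\beta')$ of $M$. Define the step function $H(\theta):=\mathbb E\lfloor s'+\theta\rfloor$ on $[0,1)$, and let

$$S:=\int_0^1\lfloor H(\theta)+\omega\rfloor\,d\theta .$$

Then $S$ has finitely many values, and $\mathbb ES=\int_0^1H=\bar s$. Moreover,

$$S+Y_i-a_i=\int_0^1\big(\lfloor H(\theta)+\omega\rfloor-\lfloor-\bar Y_i+\omega\rfloor-\lfloor a_i+\theta\rfloor\big)\,d\theta .$$

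For fixed $\theta$, the integrand is a rounding of $H(\theta)+\bar Y_i-\lfloor a_i+\theta\rfloor$. Two applications of Jensen's inequality give

$$\begin{aligned}\mathbb E(S+Y_i-a_i)^+&\le\int_0^1\big(H(\theta)+\bar Y_i-\lfloor a_i+\theta\rfloor\big)^+d\theta\\&\le\mathbb E\int_0^1\big(\lfloor s'+Y'_i+\theta\rfloor-\lfloor a_i+\theta\rfloor\big)^+d\theta=\mathbb E(s'+Y_i'-a_i)^+\le\bar\alpha_i .\end{aligned}$$

Subtracting $\mathbb E(S+Y_i-a_i)=\bar\alpha_i-\bar\beta_i$ yields the second inequality. □

Finally, let $\mathcal K$ be the set of continuous, concave, piecewise linear functions on $[0,\infty)$ that vanish at 0 and are constant on $[1,\infty)$. For $f\in\mathcal K$, let $\mu_f(r)\ge0$ be the drop in slope at $r\in(0,1]$. Then $\mu_f$ is additive in $f$, has finite support, and satisfies

$$f(\tau)=\sum_r\mu_f(r)\min\{r,\tau\}. \tag{2.2}$$

The following is an elementary case of the Riesz decomposition property of potential theory, with the classical proof by least majorants.

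**Lemma 2.4.** *If $f,\kappa_1,\kappa_2\in\mathcal K$ and $f\le\kappa_1+\kappa_2$, then $f=f_1+f_2$ for some $f_1,f_2\in\mathcal K$ with $f_1\le\kappa_1$ and $f_2\le\kappa_2$.*

*Proof.* Let $f_1$ be the least concave majorant of $f-\kappa_2$ on $[0,\infty)$. Since $f-\kappa_2$ is piecewise linear, zero at 0 and constant on $[1,\infty)$, we have $f_1\in\mathcal K$, and $f_1=f-\kappa_2$ at each breakpoint of $f_1$. Also $f_1\le\kappa_1$ and $f_2:=f-f_1\le\kappa_2$.

It remains to check that $f_2$ is concave. This is clear away from the breakpoints of $f_1$. At such a breakpoint, $f_2$ touches the concave function $\kappa_2$ from below, so its left slope is at least its right slope. □

## 3. An external description of $X^{SP}$.

The argument has three steps.

(i) Each cut, together with a subset of its arcs, gives a row of a set $M$. This produces the valid inequalities.

(ii) When all arcs are direct, we order them by cost and round along the resulting chains of subsets. This proves that the inequalities suffice in that case.

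(iii) At a given fractional point, we replace each series-parallel network by parallel paths in such a way that all the inequalities remain satisfied.

### 3.1. The cycle inequalities.

Let $I$ be the set of triples $i=(t,\delta,B)$, where $t\in N$, $\delta$ is a cut of $G_t$ and $B\subseteq\delta$. Since $v_t(x)\le x(\delta)$, the constraints (1.1)–(1.3) imply the *base inequality*

$$\varepsilon_ts+x(\delta\setminus B)+y(B)\ \ge\ b_t-c(B). \tag{3.1}$$

Such inequalities are the usual starting point for flow cut-set inequalities; see [1]. Let $\rho_i$ be the slack in (3.1), and define

$$a_i:=\varepsilon_t(b_t-c(B)),\qquad Y_i:=\varepsilon_ty(B),\qquad(\alpha_i,\beta_i):=\begin{cases}(\rho_i,\ x(\delta\setminus B))&\text{if }\varepsilon_t=1,\\(x(\delta\setminus B),\ \rho_i)&\text{if }\varepsilon_t=-1.\end{cases}$$

Then $\alpha_i-\beta_i=s+Y_i-a_i$. With these substitutions, (2.1) is a linear inequality in $(s,x,y)$ whose terms are

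$$\tau\alpha_i+(1-\tau)\beta_i=\hat\tau\,\big(\varepsilon_ts+y(B)+c(B)-b_t\big)+x(\delta\setminus B). \tag{3.2}$$

Here $\hat\tau:=\tau$ if $\varepsilon_t=1$, and $\hat\tau:=1-\tau$ if $\varepsilon_t=-1$.

Let $Q$ be the polyhedron defined by (1.1)–(1.3) and all these cycle inequalities. By Observation 1, only simple cycles of length at least two are needed. For $c=0$ and $\varepsilon_t=1$ they give (1.5). Proposition 2.2 implies:

**Observation 2.** *The affine map $(s,x,y)\mapsto(s,Y,\alpha,\beta)$ sends $X^{SP}$ into $M$ and $Q$ into $\operatorname{conv}(M)$. In particular, $\operatorname{conv}(X^{SP})\subseteq Q$.*

### 3.2. Parallel arcs.

As in Di Summa and Wolsey [8], the objective function will select a small part of an exponentially large relaxation.

**Proposition 3.1.** *If every arc is direct, then $\operatorname{conv}(X^{SP})=Q$.*

*Proof.* Fix $(\bar s,\bar x,\bar y)\in Q$ and an objective $hs+px+qy$. We construct a random point of $X^{SP}$ whose expected cost is at most that of $(\bar s,\bar x,\bar y)$. This suffices, because $\operatorname{conv}(X^{SP})$ is closed.

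Apply Lemma 2.3 to the image of $(\bar s,\bar x,\bar y)$, obtaining $S$ and the $Y_i$. Set $s:=S$. We define the other coordinates row by row.

Number the arcs of $A_t$ as $1,\dots,l$ so that $p_1\le\dots\le p_l$. For $0\le j\le l$, put $B_j:=\{1,\dots,j\}$ and $i_j:=(t,A_t,B_j)$. Define

$$y_j:=\varepsilon_t(Y_{i_j}-Y_{i_{j-1}})\qquad\text{for }1\le j\le l.$$

This is a rounding of $\bar y_j$, so $0\le y_j\le u_j$. Since $Y_{i_0}=0$, we have $y(B_j)=\varepsilon_tY_{i_j}$. Now let

$$R_j:=\big(b_t-\varepsilon_tS-y(B_j)-c(B_j)\big)^+=\big(-\varepsilon_t(S+Y_{i_j}-a_{i_j})\big)^+ .$$

For either sign of $\varepsilon_t$, Lemma 2.3 gives

$$\mathbb ER_j\le\bar x(A_t\setminus B_j). \tag{3.3}$$

In particular, $R_l=0$ with probability one.

Let $j_0$ be the number of arcs of $A_t$ with $p_j<0$, and define

$$x_j:=c_j+y_j\ \text{ for }j\le j_0,\qquad x_j:=R_{j-1}-R_j\ \text{ for }j>j_0. \tag{3.4}$$

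Then $0\le x_j\le c_j+y_j$, and $x(A_t\setminus B_j)=R_j$ for $j\ge j_0$. Hence

$$x(A_t)=c(B_{j_0})+y(B_{j_0})+R_{j_0}\ge b_t-\varepsilon_tS .$$

So $(S,x,y)\in X^{SP}$.

It remains to compare costs. We have $\mathbb ES=\bar s$ and $\mathbb Ey=\bar y$. With $p_0:=0$, every vector $x$ satisfies

$$\sum_{j=1}^lp_jx_j=\sum_{j=1}^{j_0}p_jx_j+\sum_{j=j_0}^{l-1}(p_{j+1}-p_j^+)\,x(A_t\setminus B_j). \tag{3.5}$$

In the first sum on the right, $p_j<0$ and $\mathbb Ex_j=c_j+\bar y_j\ge\bar x_j$. In the second, the coefficients are nonnegative and (3.3) applies. Thus $\mathbb E\,px\le p\bar x$. □

### 3.3. Series-parallel networks.

Bein, Brucker and Tamir [2] showed that minimum cost flows in series-parallel networks can be built greedily from paths. We need a different path property: one decomposition must reproduce a whole family of minimum cut values.

**Lemma 3.2.** *Let $x$ be a flow in a series-parallel network $G$, let $0\le x\le y$, and define*

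$$\kappa(\tau):=\min_{\delta\text{ cut of }G}\ \sum_{e\in\delta}\min\{x_e,\tau y_e\}\qquad\text{for }\tau\ge0 .$$

*There are $o$–$d$ paths $P_1,\dots,P_l$, not necessarily distinct, and numbers $0\le\xi_j\le\eta_j$ such that*

$$\sum_j\xi_j\chi^{P_j}=x,\qquad\sum_j\eta_j\chi^{P_j}\le y,\qquad\sum_j\min\{\xi_j,\tau\eta_j\}=\kappa(\tau)\ \text{ for all }\tau\ge0 .$$

*Proof.* Note that $\kappa\in\mathcal K$ and that $\kappa(1)$ is the value of $x$. We prove the following statement by induction on $G$.

*If $f\in\mathcal K$, $f\le\kappa$ and $f(1)=\kappa(1)$, then there are nonnegative flows $x^r$ of value $\mu_f(r)$, for $r\in(0,1]$, such that $\sum_r r\,x^r=x$ and $\sum_r x^r\le y$.*

If $G$ is a single arc, take $x^r:=\mu_f(r)$. By (2.2), $\sum_r r\mu_f(r)=f(1)=x$. The sum $\sum_r\mu_f(r)$ is the initial slope of $f$, which is at most $y$ because $f(\tau)\le\tau y$.

Otherwise $G$ is composed of two networks, with corresponding functions $\kappa_1$ and $\kappa_2$.

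If the composition is in series, then $\kappa\le\kappa_1$ and $\kappa\le\kappa_2$, with equality at 1. Apply the induction hypothesis to both parts with the same $f$. For each $r$, the two flows have equal values and together form a flow in $G$.

If the composition is in parallel, then $\kappa=\kappa_1+\kappa_2$. Write $f=f_1+f_2$ as in Lemma 2.4. Since $f(1)=\kappa_1(1)+\kappa_2(1)$, we have $f_1(1)=\kappa_1(1)$ and $f_2(1)=\kappa_2(1)$. Apply the induction hypothesis to the two parts with $f_1$ and $f_2$. For each $r$, the sum of the two flows has value $\mu_{f_1}(r)+\mu_{f_2}(r)=\mu_f(r)$. This completes the induction.

Now take $f=\kappa$ and decompose each $x^r$ into paths. To a path that has weight $\eta$ in $x^r$, assign the pair $(\xi,\eta):=(r\eta,\eta)$. The first two assertions follow at once, and the third follows from (2.2). □

This brings us to the main result.

**Theorem 3.3.** *Under (A1) and (A2), $\operatorname{conv}(X^{SP})=Q$. That is, the convex hull is defined by (1.1)–(1.3) and the inequalities (2.1) of simple cycles, with terms given by (3.2).*

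*Proof.* By Observation 2, it suffices to show that each $\bar w=(\bar s,\bar x,\bar y)\in Q$ lies in $\operatorname{conv}(X^{SP})$.

Let $D_t$ be the set of direct arcs of $G_t$, and let $G_t':=G_t-D_t$. A series composition has no direct arc, so by induction $G'_t$ is series-parallel or empty. The cuts of $G_t$ are the sets $D_t\cup\delta'$, where $\delta'$ is a cut of $G'_t$.

By (A2), Lemma 3.2 applies to $(\bar x,\bar y)$ on each nonempty $G'_t$. It gives a function $\kappa_t$, paths $P_j$ and numbers $\xi_j,\eta_j$. Replace $G_t'$ by one new direct arc for each path $P_j$, with $c_j=0$ and $u_j=\infty$. Call the resulting mixed integer set $\tilde X$. Let $\tilde w$ have the values $(\xi_j,\eta_j)$ on the new arcs and agree with $\bar w$ elsewhere. Since $\sum_j\xi_j=\kappa_t(1)$, the flow values are unchanged. So $\tilde w$ satisfies the linear constraints of $\tilde X$.

We claim that $\tilde w$ also satisfies each cycle inequality of $\tilde X$. Consider one of its terms (3.2), belonging to a modified row $t$ and an arc set $\tilde B$. At $\tilde w$, the new arcs contribute at least

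$$\sum_j\min\{\xi_j,\hat\tau\eta_j\}=\kappa_t(\hat\tau)$$

to this term. Choose a cut $\delta'$ of $G'_t$ that attains $\kappa_t(\hat\tau)$, and put $B':=\{e\in\delta':\hat\tau\bar y_e<\bar x_e\}$. Consider the index

$$\big(t,\ D_t\cup\delta',\ (\tilde B\cap D_t)\cup B'\big)$$

of the original set. It has the same constant $a_i$, because $c$ vanishes on $G_t'$ and on the new arcs. In its term at $\bar w$, the arcs of $G'_t$ contribute exactly $\kappa_t(\hat\tau)$, and all other contributions are unchanged.

Making this replacement in every such term gives a cycle of the original set with the same weights. Its inequality holds at $\bar w$, and its left-hand side is no larger. This proves the claim.

By Proposition 3.1, $\tilde w\in\operatorname{conv}(\tilde X)$. Consider the linear map that routes both the flow and the batches of each new arc $j$ along $P_j$, and keeps the other coordinates. By (A2) it sends $\tilde X$ into $X^{SP}$. Hence the image of $\tilde w$ lies in $\operatorname{conv}(X^{SP})$.

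By Lemma 3.2, $\bar w$ is obtained from this image by increasing $y_e$ on some arcs that are not direct. These are recession directions of $\operatorname{conv}(X^{SP})$, as $u_e=\infty$. □

### 3.4. A special case and a variant.

For $X^{FM}$ most cycles are redundant, and Theorem 3.3 reduces to the main theorem of [5]. As in that paper, let $Z$ be the set of $(s,x,y)\in\mathbb R_+\times\mathbb R^n\times\mathbb Z^n_+$ satisfying

$$s+y_t\ge b_t,\quad s+x_t\ge b_t\ \text{ for all }t,\qquad s+x_l+y_t\ge b_t\ \text{ for }l<t .$$

**Corollary 3.4** (Conforti, Di Summa and Wolsey [5]). $\operatorname{conv}(X^{FM})=\operatorname{conv}(Z)\cap\{0\le x\le y\}$.

*Proof.* The inclusion $\subseteq$ is clear. The base inequalities are of two types. Type 1 is $s+x_l\ge b_l$, with $\beta=x_l$. Type 2 is $s+y_t\ge b_t$ or $s\ge0$, with $\beta=0$.

The polyhedron $\operatorname{conv}(X^{FM})$ is full-dimensional. Let $F$ be a facet that is defined neither by an original constraint nor by a base inequality. We show that its inequality is valid for $Z$. By Theorem 3.3, $F$ is defined by a cycle; choose a shortest one. It is simple and has length at least two, so its weights lie in $(0,1)$. By Lemma 2.1, at each point of $X^{FM}\cap F$ and each position $j$ of the cycle,

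$$\alpha_j=z_j^+,\qquad\beta_j=z_j^-,\qquad-\tau_j\le z_j\le1-\tau_j . \tag{3.6}$$

*At most one index has type 1.* Suppose that rows $l$ and $l'$ both occur with type 1, with $b_l\le b_{l'}$ and weights $b_l-\lambda$ and $b_{l'}-\lambda'$. By (3.6), $\lambda'\le s\le\lambda+1$ on $F$. If $\lambda'>b_l$, then $x_l=0$ on $F$. If $\lambda+1<b_{l'}$, then $s+x_{l'}=b_{l'}$ on $F$. Both cases are excluded, so $b_l-\lambda'$ and $b_{l'}-\lambda$ lie in $[0,1]$.

Exchange the successors of the two indices and use these new weights. This gives two shorter cycles. For $\tau=b_l-\lambda$ we have

$$x_l+\tau(s-b_l)-g(\tau)=x_l+(b_l-\lambda)(s-\tfrac12)+\tfrac12(\lambda^2-b_l^2),$$

so the two new inequalities sum to the old one. One of them then defines $F$, a contradiction.

*The weights sum to 1.* Modulo 1, every number lies in exactly $\sum_j\tau_j$ of the intervals $(a_j-\tau_j,a_j]$. Take a point of $X^{FM}\cap F$. By (3.6), $s$ lies in an interval of type 2 only if $s\equiv a_j$, and this happens for at most one $j$. If $\sum_j\tau_j\ge2$, then $s$ must therefore lie in an interval of type 1, and (3.6) gives $\alpha_j=0$ for that index. As this holds throughout $F$, we again have a contradiction.

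Put $s':=s+x_l$ if row $l$ occurs with type 1, and $s':=s$ if no row does. Since $\sum_j\tau_j=1$, our inequality is the cycle inequality, in the variable $s'$, of the corresponding rows $s'\ge b_l$, $s'+y_t\ge b_t$ and $s'\ge0$, each with $\beta=0$. These rows hold on $Z$, because $y\ge0$ and $0\le b_1\le\dots\le b_n$. By Proposition 2.2, the inequality is valid for $Z$. □

The result of [5] on side constraints also extends.

**Proposition 3.5.** *Let $N^0$ be the set of rows all of whose arcs are direct. Let $W$ be a polyhedron defined by integer bounds on the quantities $\varepsilon_ty(A_t)$, $t\in N^0$, and on their pairwise differences. Then $\operatorname{conv}(X^{SP}\cap W)=Q\cap W$.*

*Proof.* The random point in the proof of Proposition 3.1 has $\varepsilon_ty(A_t)=\lceil\varepsilon_t\bar y(A_t)-\omega\rceil$, with the same $\omega$ for all $t$. So it lies in $W$ whenever the given point does. The reduction in the proof of Theorem 3.3 leaves the rows in $N^0$ unchanged. □

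### 3.5. The assumptions are needed.

The definition of $Q$ and the inclusion $\operatorname{conv}(X^{SP})\subseteq Q$ make sense without (A1) and (A2). The next result shows that no further network can be admitted in (A1).

**Theorem 3.6.** *Let $G$ be a nonempty network that is not series-parallel, and let $v(x)$ denote the flow value in $G$. For the set with the two rows $s\ge0$ and $s+v(x)\ge\frac12$, with $c=0$ and $u=\infty$, the polyhedron $Q$ is strictly larger than the convex hull.*

*Proof.* A nonempty network that is not series-parallel contains a subdivision of the digraph with arcs $12,13,23,24,34$; see [9, 16]. Add a path from $o$ to node 1 and a path from node 4 to $d$. By acyclicity these paths are disjoint and meet the subdivision only in nodes 1 and 4.

The resulting subgraph has three $o$–$d$ paths. Let $\bar x$ send $\frac14$ along each of them, and let $\bar s=0$. Let $\bar y$ be $\frac12$ on the subdivision, 1 on the two added paths, and 0 elsewhere. This point satisfies (1.1)–(1.3).

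The simple cycles of length at least two give the inequalities

$$2s+y(B)+2x(\delta\setminus B)\ge1 .$$

They hold at our point, since $2\bar x\ge\bar y$ and $\bar y(\delta)\ge1$ for every cut $\delta$. So the point is in $Q$.

Suppose that it is a convex combination of feasible points. Each of them has $s=0$ and no flow outside the subgraph. Write $x_{12}$, $x_{23}$ and $x_{34}$ for the flows on the corresponding subdivided arcs. Since $\bar x=\bar y$ on $12$ and $34$, the flows $x_{12}$ and $x_{34}$ are integers. From $v(x)=x_{12}+x_{34}-x_{23}\ge\frac12$ we get $x_{12}+x_{34}\ge1$. This sum has mean 1, so it always equals 1. Then $x_{23}\le\min\{x_{12},x_{34}\}=0$, which contradicts $\bar x_{23}=\frac14$. □

**Proposition 3.7.** *Theorem 3.3 can fail if a single arc that is not direct has $u_e=1$, or has $c_e=1$.*

*Proof.* Take the rows $s\ge0$, $s+x_0\ge\frac23$ and $s+x_1+x_4\ge\frac43$. Arcs 0 and 1 are direct. Arcs 2 and 3 are parallel and are followed in series by arc 4, so $x_2+x_3=x_4$. For $c=0$ and $u=\infty$, the following points $(s;\,x_0,\dots,x_4;\,y_0,\dots,y_4)$ are feasible:

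$$(\tfrac23;\ 0,\tfrac23,0,0,0;\ 0,1,0,0,0),\qquad(0;\ \tfrac23,0,1,\tfrac13,\tfrac43;\ 1,0,1,1,2).$$

Their midpoint $\bar w$ satisfies all cycle inequalities, and $\bar y_4=1$. As these inequalities do not involve $u$, the point remains in $Q$ when we set $u_4=1$.

Suppose that $\bar w$ is the mean of a random feasible point with $x_4\le1$. The valid inequalities

$$s+\tfrac23y_0\ge\tfrac23,\qquad s+x_1+x_2+x_3\ge\tfrac43,\qquad x_2\le y_2$$

are tight at $\bar w$, hence always tight. So $s$ is $0$ or $\frac23$, each with probability $\frac12$, and $x_2\in\{0,1\}$.

If $s=\frac23$, then $x_2=0$. Since $\bar x_2=\frac12$, the event $s=0$ forces $x_2=1$, and then $x_3=0$, $x_1=\frac13$ and $y_1\ge1$. Since $\bar y_1=\frac12$, we get $y_1=x_1=0$ when $s=\frac23$. Thus $x_1$ has mean $\frac16$, whereas $\bar x_1=\frac13$.

For the second assertion, take $c_4=1$ and $u_4=\infty$, and change $\bar y_4$ to 0. The values (3.2) and the residues of the $a_i$ do not change. Any representation of the point again has $x_4\le1$, so the same argument applies. □

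## 4. Separation and optimization.

We return to assumptions (A1) and (A2) and take the data to be rational. When $c$ is integer, all base inequalities of one row have the same residue, and separation is a negative cycle problem on $n$ nodes.

**Theorem 4.1.** *If $c$ is integer, then $\operatorname{conv}(X^{SP})$ can be separated with $O(nm+n^3)$ arithmetic operations. It also has an extended formulation with $O(n(m+n))$ variables and constraints.*

*Proof.* Form a digraph on $N$ with an arc $(t,t')$ whenever $\tau:=\{\varepsilon_tb_t-\varepsilon_{t'}b_{t'}\}\ne0$. For a point satisfying (1.1)–(1.3), give this arc the length

$$\ell_{tt'}:=\hat\tau(\varepsilon_ts-b_t)-g(\tau)+\min_{\delta\text{ cut of }G_t}\ \sum_{e\in\delta}\min\{x_e,\hat\tau(y_e+c_e)\}.$$

By (3.2), the length of a directed cycle is the smallest slack of a cycle inequality with that sequence of rows. Every simple cycle of length at least two arises in this way. By Theorem 3.3, the point is in the convex hull if and only if no directed cycle has negative length.

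Decomposition trees of the networks can be found in linear time [16]. The minimum cut in $\ell_{tt'}$ is computed along the tree with $O(|A_t|)$ operations, taking sums at parallel compositions and minima at series compositions. All lengths are thus found with $O(n(m+n))$ operations. The Bellman–Ford algorithm needs $O(n^3)$ more.

For the extended formulation, there is no negative cycle if and only if some $\pi\in\mathbb R^N$ satisfies $\pi_{t'}-\pi_t\le\ell_{tt'}$ on all arcs. For each arc $(t,t')$, introduce a variable for every node of the tree of $G_t$. At a leaf $e$, bound it above by $x_e$ and by $\hat\tau(y_e+c_e)$. At a series node, bound it by each child. At a parallel node, bound it by the sum of the children. The root variable then replaces the minimum in $\ell_{tt'}$. □

For general $c$ we use the following theorem of Zambelli [19]: a rational mixed integer program can be solved in polynomial time if its constraint matrix is totally unimodular with at most two nonzero entries per row.

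**Theorem 4.2.** *Under (A1) and (A2), with rational data, linear optimization over $X^{SP}$ and separation over $\operatorname{conv}(X^{SP})$ can be done in polynomial time.*

*Proof.* Consider minimizing $hs+px+qy$. Rounding $y$ up preserves (1.1)–(1.3), so infeasibility and unboundedness are detected by the linear relaxation. Assume that the optimum is finite. Then $q_e\ge0$ on all arcs that are not direct.

We first remove those arcs. By the proof of Theorem 3.3, the optimal value is unchanged if $G'_t$ is replaced by direct arcs representing its paths $P$, with costs $p(P)$ and $q(P)$. A batch carrying the load $r\in[0,1]$ can be moved to a path that minimizes $q(P)+r\,p(P)$. So one path for each linear piece of the function $r\mapsto\min_P(q(P)+r\,p(P))$ suffices.

This concave function is computed along the decomposition tree by sums and minima. Under either operation, the number of pieces is at most the sum of the numbers for the two parts. Hence at most $|A_t|$ paths are needed, and we may assume that all arcs are direct.

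Order the arcs as in §3.2. For given $(s,y)$, identity (3.5) shows that (3.4) is a cheapest feasible flow. So we minimize a linear function of $s$, the integers $y(B_j)$ and variables $R_j$, in which the $R_j$ have nonnegative coefficients. The constraints for row $t$ are

$$R_j\ge0,\qquad R_l=0,\qquad\varepsilon_ts+R_j+y(B_j)\ge b_t-c(B_j),$$

$$y(B_0)=0,\qquad0\le y(B_j)-y(B_{j-1})\le u_j .$$

In the variables $s$, $s+\varepsilon_tR_j$ and $-\varepsilon_ty(B_j)$, each constraint bounds one variable or a difference of two. Zambelli's theorem therefore applies.

Finally, the inequalities in Theorem 3.3 have polynomial encoding length. So polynomial separation follows from the equivalence of optimization and separation [10]. □

## 5. Concluding Remarks.

For arbitrary digraphs, optimization is NP-hard already with one network and $s$ fixed, as shown by Chopra, Gilboa and Sastry [3]. Within the series-parallel class, the main remaining case is that of bounds on all arcs. Proposition 3.7 shows that it requires further inequalities.

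We have not determined which cycle inequalities define facets of $\operatorname{conv}(X^{SP})$. The proof of Corollary 3.4 shows that many are redundant in special cases.

Finally, when $c$ is fractional, the base inequalities may have exponentially many residues, and our separation algorithm uses the ellipsoid method. A combinatorial algorithm for this case would be of interest.
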